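# Worst-Case Examples for the Set-Covering Approach to SONET Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the partition of unit demands into SONET rings of capacity $C$, Brauner and Lemaire gave the Greedy Algorithm a guarantee $\alpha(C)=\ln\sqrt{C/2}+\frac32+o(1)$. We show that, when ties are broken arbitrarily, this guarantee can be lowered by $0.098-o(1)$ but not by more than $\frac12+o(1)$. On demand graphs of average degree at least $C/2$, the worst-case ratio is exactly $\ln\sqrt{C/2}+1+o(1)$. We also construct demands that fit in a single ring, on which the algorithm meets no tie and pays $(\sqrt2-1-o(1))\ln C$ times the optimum.

**key-words:** greedy algorithm, lower bounds, edge partition, telecommunication networks.

## Introduction

Designing a unidirectional SONET network with unit demands amounts to splitting the edges of a graph into *rings* of at most $C$ edges. Each ring needs one multiplexer at each of its vertices, and the total number of multiplexers is to be minimized. The problem is known as ADRL or $k$-Edge Partition.

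It is NP-hard for $C\ge3$ and has a linear-time $O(\sqrt C)$-approximation [6]. For the related traffic grooming problems, APX-completeness is proved in [1] and a ratio $(2+o(1))\ln C$ in [5]. Brauner and Lemaire [2] analyse Chvátal's Greedy Algorithm [4] for ADRL and obtain a guarantee $\alpha(C)\sim\frac12\ln C$. They suspect that it is not tight.

For general set covering, tight examples for the Greedy Algorithm are classical [4, 11]. They rely on choosing the available sets. In ADRL *every* set of at most $C$ edges is available, so an example must control all the small subgraphs of a graph. We know of no published lower bound for the algorithm in this setting.

Here we show that the suspicion of [2] is correct, but only by an additive constant. For graphs of large average degree we determine that constant. The examples are very large and use unfavourable tie-breaking. A second construction needs neither: it has at most $\sqrt{2C}$ vertices, and for large $C$ it still forces more than 82% of $\alpha(C)$.

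## 1 Rings and prices

Let $G$ be a simple graph with $n$ vertices, none isolated. A ring $R$ is a non-empty set of at most $C$ edges. Its cost is its number of vertices $v(R)$, and its *price* is $v(R)/|R|$. We write OPT for the least cost of a partition of the edges into rings.

A *run* of Greedy repeatedly selects a ring of least price among the uncovered edges. Let $\theta^e$ be the price of the ring that covers $e$. Prices never decrease during a run, and the run costs $\sum_e\theta^e$. Let $\rho(C)$ be the supremum of cost/OPT over all graphs and all runs.

Put $\Lambda=\ln\sqrt{C/2}$. Asymptotic notation refers to $C\to\infty$. By Corollary 1 of [2], the guarantee stated there satisfies¹

$$\alpha(C)=\Lambda+\tfrac32+o(1).$$

Two simple facts will be used. First, $|R|\le v(R)^2/2$ gives

$$|R|/v(R)\le\sqrt{C/2}. \tag{1}$$

Second, if Greedy selects $B$ at price $\theta$ and $X$ is a set of vertices of $B$, then

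$$\text{at least } |X|/\theta \text{ edges of } B \text{ meet } X, \tag{2}$$

since otherwise deleting $X$ would give a ring of lower price.

¹ The induction in [2] treats $\alpha$ as increasing, although $\alpha(6)>1.9>\alpha(7)$. Our proofs do not use that induction, and Theorem 2 implies the stated guarantee for all large $C$.

## 2 Worst-case performance of the Greedy Algorithm

**Theorem 1 :**

*(a) For $C\ge2$, every run costs at most $(\Lambda+1+1/C)\,\mathrm{OPT}+n/2$.*

*(b) For every $\varepsilon>0$ and all large $C$, some graph of minimum degree at least $C/2$ has a run that costs at least $(\Lambda+1-\varepsilon)\,\mathrm{OPT}$.*

Since $n\le\mathrm{OPT}$, part (a) recovers the constant $\frac32$. However, its two terms cannot both be as large as that.

**Theorem 2 :**

*For $C\ge16$, we have $\rho(C)\le\Lambda+1.402+1/C$.*

**Corollary 1 :**

$$0.098-o(1)\;\le\;\alpha(C)-\rho(C)\;\le\;\tfrac12+o(1).$$

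By (1), a graph of average degree $d$ has $n/2\le \mathrm{OPT}\cdot\sqrt{C/2}\,/d$. Theorem 1 therefore gives an exact answer for heavy traffic.

**Corollary 2 :**

*Let $d=d(C)$ satisfy $d\le C/2$ and $d/\sqrt C\to\infty$. Over all runs on graphs of average degree at least $d$, the worst-case ratio is $\Lambda+1+o(1)$.*

The last result concerns instances whose optimum is trivial.

**Theorem 3 :**

*For all large $C$, there is a graph with at most $\sqrt{2C}$ vertices, hence forming a single ring, on which Greedy has only one run. This run costs at least*
$$\big((\sqrt2-1)\ln C-O(\ln\ln C)\big)\,\mathrm{OPT}.$$

We begin with the upper bounds, which refine Lemmas 2 and 3 of [2]. Fix a run and an optimal partition $\mathcal P$. For $A\in\mathcal P$, let $N_A(\lambda)$ be the number of edges of $A$ with $\theta^e\ge\lambda$, and put

$$I(A)=\sum_{e\in A}\min(\theta^e,1)=\int_0^1N_A(\lambda)\,d\lambda .$$

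**Lemma 1 :**

*The run costs at most $\sum_{A\in\mathcal P}I(A)+\mathrm{OPT}/C+n/2$. Moreover, with $\ln^+=\max(\ln,0)$,*

$$N_A(\lambda)\le\min\Big(|A|,\frac{v(A)}\lambda\Big),\qquad \frac{I(A)}{v(A)}\le1+\ln^+\frac{|A|}{v(A)}. \tag{3}$$

**proof :**

Just before the first of the edges counted by $N_A(\lambda)$ is covered, these edges form an available ring of price at most $v(A)/N_A(\lambda)$. This gives the first inequality of (3), and integration gives the second.

At most $v(A)$ edges of $A$ have price above 1. So the parts of the prices lying between $1$ and $1+1/C$ add up to at most $\mathrm{OPT}/C$.

The edges of price above $1+1/C$ are those left at some moment of the run. Each of their components has fewer than $C$ edges and no cycle, since otherwise a ring of price at most $1+1/C$ would be available. In such a forest, a ring $R$ with $k$ components has price $1+k/|R|$, so Greedy always takes a union of largest trees. The sum of $\theta^e-1$ over these edges is thus the number of trees, which is at most $n/2$. □

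Theorem 1(a) follows from Lemma 1 and (1).

**proof of Theorem 2 :**

Call a vertex *private* if it lies in only one ring of $\mathcal P$, and *shared* otherwise. For $A\in\mathcal P$, put $a=v(A)$, let $qa$ be its number of shared vertices, and write $|A|=(1-u)a^2/2$. Since $n\le\sum_A a(1-q/2)$, it suffices by Lemma 1 to show that

$$\Delta:=\Lambda+1-\frac{I(A)}a+\frac q4\;\ge\;0.098 .$$

We have $|A|/a=\sqrt{(1-u)|A|/2}$ and $\Lambda>1.03$. Hence (3) gives $\Delta\ge u/2+q/4$. If $a\le6$, it also gives $\Delta\ge\Lambda-\ln\frac52>0.1$. Put $z=u+12q/5$, so that $u/2+q/4\ge5z/48$. The only remaining case is

$$a\ge7,\qquad u<\tfrac15,\qquad q<\tfrac25,\qquad z<1 .$$

Let $B$ be the first selected ring containing a private vertex of $A$, and let $\theta$ be its price. At least $(1-u-q^2)a^2/2$ edges of $A$ have a private end, and all of them are available when $B$ is selected. Hence both $1/\theta$ and $|A|/a$ are at least $(1-u-q^2)a/2>2$.

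Let $X$ be the set of private vertices of $A$ in $B$, and let $k$ be the number of edges of $B$ meeting $X$. These edges belong to $A$, and they join $X$ to $X$ or to shared vertices. By (2),

$$|X|/\theta\le k\le|X|^2/2+|X|qa .$$

It follows that $|X|\ge(1-u-q^2-2q)a\ge(1-z)a$.

Put $j=\min(1-z,\frac12)$ and $\lambda_0=\max(\theta,a/|A|)\le\frac12$. Then $k\ge ja/\lambda_0$, and for $\lambda>\lambda_0$,

$$N_A(\lambda)\le N_A(\theta)-k\le(1-j)a/\lambda_0 .$$

Use this bound instead of $a/\lambda$ on $[\lambda_0,\lambda_0/(1-j)]\subset[a/|A|,1]$. The estimate of $I(A)/a$ in (3) drops by $-\ln(1-j)-j\ge j^2/2$, so $\Delta\ge5z/48+j^2/2$. If $j=\frac12$, this is at least $\frac18$. Otherwise $z=1-j$, and it is at least $\frac5{48}-\frac12(\frac5{48})^2>0.098$. □

We now turn to Theorem 1(b). The aim is to make Greedy consume every optimal ring one edge at a time, always at nearly the price allowed by (3).

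For $\mu\ge1$, call a simple graph *$\mu$-sparse* if any $h\ge2$ vertices span at most $\mu(h-2)+1$ edges. This is the usual bound on 2-density, and it is preserved by gluing graphs along an edge. Forests are 1-sparse, and a $\mu$-sparse ring has price at least $1/\mu$.

We want every edge to lie in one optimal ring and one greedy ring, glued in a tree-like way. To achieve this locally in a finite graph, we use a theorem of Otto [8] (see also [3, Lemma 3.7] and [9, Definition 3.1]).

Let $\Gamma$ be a group generated by involutions $(s_\eta)_{\eta\in P}$, and write $\Gamma[J]=\langle s_\eta:\eta\in J\rangle$ for $J\subset P$. A *coset cycle* of length $k\ge2$ is a family $(g_i,J_i)_{i\in\mathbb Z_k}$ such that, for all $i$,

$$g_{i+1}\in g_i\Gamma[J_i],\qquad g_i\Gamma[J_{i-1}\cap J_i]\cap g_{i+1}\Gamma[J_i\cap J_{i+1}]=\emptyset .$$

**Theorem (Otto) :**

*Let $(\sigma_\eta)_{\eta\in P}$ be distinct non-trivial involutions of a finite set, and let $L\ge2$. There is a finite group $\Gamma$, generated by distinct involutions $(s_\eta)_{\eta\in P}$, that has no coset cycle of length at most $L$ and for which $s_\eta\mapsto\sigma_\eta$ extends to a homomorphism.*

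**Lemma 2 :**

*Let $A$ be a graph with edges $e_1,\dots,e_m$, put $A_j=\{e_1,\dots,e_j\}$, and let $1\le\mu_1\le\dots\le\mu_m$. Suppose that*

$$A_j\cup\{e\}\text{ is }\mu_j\text{-sparse for all }j\text{ and all }e\in A. \tag{4}$$

*For each $j$, let $B_j$ be a $\mu_j$-sparse graph with at least one edge, and let $L\ge3$. Then there is a finite non-empty simple graph $G$, with edges coloured $1,\dots,m$, such that:*

1. *the edges split into copies of $A$, in which $e_j$ has colour $j$;*
2. *the edges of colour $j$ split into copies of $B_j$;*
3. *every subgraph with at most $L$ vertices and all colours at most $j$ is $\mu_j$-sparse.*

**proof :**

*Tiles.* Take $N$ larger than the orders of $A$ and of all the $B_j$, and let $P$ be the set of pairs in $[N]$. Each injection of $V(A)$ into $[N]$ gives an *$A$-tile*: a partial colouring of $P$ in which the image of $e_j$ has colour $j$. Each injection of $V(B_j)$ similarly gives a *$B_j$-tile*, all of whose edges have colour $j$.

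By symmetry, we can repeat tiles so that, for each pair $\eta$ and each $j$, equally many $A$-tiles and $B_j$-tiles give colour $j$ to $\eta$. Let $\sigma_\eta$ match these tiles. For each of the above tiles $T$ that leaves $\eta$ uncoloured, create a *blank* tile $(T,\eta)$, which $\sigma_\eta$ exchanges with $T$. Let $\sigma_\eta$ fix all other blank tiles. The $\sigma_\eta$ are distinct non-trivial involutions, so Otto's theorem provides a group $\Gamma$, which acts on the tiles on the right.

*Cells.* For $x\in[N]$, let $J(x)$ be the set of pairs containing $x$. The *cell* of $g\in\Gamma$ is
$$K_g=\{(x,\,g\Gamma[J(x)]):x\in[N]\},$$
and $x$ is called the type of the corresponding vertex. Let $\widehat G$ be the union of the complete graphs on the cells. As in [8], the absence of coset cycles has three consequences.

- An edge of $K_g$ with pair of types $\eta$ lies in exactly two cells, $K_g$ and $K_{gs_\eta}$. Any other cell would give a coset cycle of length 2. In particular, two cells share at most two vertices.

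- Every cycle of length at most $L$ has three consecutive vertices in one cell. Indeed, let its vertices $p_i$ have types $x_i$, let $K_{g_i}$ contain $p_{i-1}p_i$, and put $J_i=J(x_i)$. The coset $g_i\Gamma[J_{i-1}\cap J_i]$ indexes the cells containing $p_{i-1}p_i$. Two consecutive such cosets must meet.

- Every clique lies in a cell. For triangles this is the previous point. Suppose that $p_1p_2p_3p_4$ is a clique with $p_1,p_2,p_3\in K_g$ and $p_4\notin K_g$. The cells of the three triangles through $p_1$ are then distinct. They differ pairwise by three distinct generators, which gives a coset cycle of length 3 with singleton sets $J_i$.

*The graph.* Fix an $A$-tile $T_0$, and place the tile $T_0g$ on $K_g$. The two cells containing an edge agree on its colour. If it is coloured $j$, one of them carries an $A$-tile and the other a $B_j$-tile. So the coloured edges form a graph $G$ with properties 1 and 2.

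Call an uncoloured edge of a non-blank cell a *border* edge. Its other cell is blank, and each blank cell has exactly one border edge.

*Sparsity.* Fix $j$ and put $\mu=\mu_j$. For a non-blank cell $K$, let $H(K)$ consist of its edges of colour at most $j$. For a blank cell, let $H(K)$ consist of its border edge. Each $H(K)$ is $\mu$-sparse. It stays so when any pair $f\subset K$ is added, except possibly when $K$ is non-blank and $f$ is a border edge. For $A$-tiles this is (4). For $B_i$-tiles, either $f\in H(K)$ or $H(K)$ is empty. For blank tiles the result is a forest.

Let $X$ be a set of at most $L$ vertices that spans an edge. The graph $\widehat G[X]$ is chordal. Its maximal cliques can therefore be ordered as $Q_1,Q_2,\dots$, with $|Q_1|\ge2$, so that for $i>1$ the set $S_i=Q_i\cap\bigcup_{k<i}Q_k$ lies in one earlier clique. Put $S_1=\emptyset$. We have $Q_i=X\cap K^i$ for distinct cells $K^i$, and so $|S_i|\le2$.

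Let $c_i$ count the edges of $H(K^i)$ inside $Q_i$, other than $S_i$. Then

$$c_1\le\mu(|Q_1|-2)+1,\qquad c_i\le\mu\,|Q_i\setminus S_i|\quad(i>1),$$

with one exception. If $K^i$ is non-blank and $S_i$ is a border edge, the second bound may be exceeded by 1.

In that case $S_i\subset Q_k$ for some $k<i$, and $K^k$ is blank. No third cell contains $S_i$, so $S_k\ne S_i$. Thus $c_k$ counts $S_i$, which is not an edge of $G$. Different exceptional indices $i$ give different indices $k$, so all the excesses are compensated.

Every edge of $G[X]$ of colour at most $j$ is counted in the first clique containing it. There are therefore at most $\mu(|X|-2)+1$ such edges. □

It remains to find a nearly complete graph $A$ for which $\mu_j$ is close to $j/v(A)$. The sparse prefixes need the most care, because their edges are the most expensive.

An *allocation* of a multigraph divides the unit weight of each edge between its ends, as in [7]. Call the multigraph *balanced* if some allocation gives all vertices the same load $\delta$. Then $\delta$ is its density (edges per vertex), and any $h$ vertices span at most $\delta h$ edges. Balanced graphs of prescribed density are classical [10], but we need nested ones. The next lemma is proved in Appendix B.

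**Lemma 3 :**

*For every integer $K\ge2$, there are balanced graphs $F_0\subset\dots\subset F_r$ on a common vertex set of even size, all of girth at least $2K+2$, whose densities satisfy $\delta_0=1$, $\delta_r=K$ and $\delta_i-\delta_{i-1}\le1/K$.*

**proof of Theorem 1(b) :**

Fix $K$, and let $M$ be the order of the graphs of Lemma 3. Let $a$ be the largest multiple of $M$ with $a\le\sqrt{2C}$. Form $A$ from $a/M$ disjoint copies of $F_r$ by adding all edges between different copies. Then $m=|A|\le C$. By Petersen's theorem, the added edges split into 2-factors $Z_1,\dots,Z_t$, where $t=(a-M)/2$.

List first the edges of the copies of $F_0$, then those of $F_1\setminus F_0$, and so on, and finally those of $Z_1,\dots,Z_t$. We choose $\mu_j$ and check (4).

- If $e_j$ first appears in $F_i$, put $\mu_j=(1+1/K)\delta_i$. The graph $A_j\cup\{e\}$ has girth at least $2K+2$, so fewer than $2K+2$ vertices span a forest. Any $h\ge2K+2$ vertices span at most $\delta_ih+1\le\mu_j(h-2)+1$ edges.

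- If $e_j\in Z_k$, put $d=K+k$ and $\mu_j=d+1$. Any $h\ge2d+2$ vertices span at most $dh+1\le\mu_j(h-2)+1$ edges. For $2\le h\le2d+1$, use $\binom h2=\frac{h+1}2(h-2)+1$.

The $\mu_j$ are non-decreasing. Let $B_j$ have the least price among all $\mu_j$-sparse graphs with between 1 and $C$ edges. Apply Lemma 2 with $L=2C$.

By property 3, no ring with colours at most $j$ has a lower price than $B_j$. Greedy may therefore select all the copies of $B_m$, then all those of $B_{m-1}$, and so on. It pays at least $1/\mu_j$ for each edge of colour $j$. The copies of $A$ form a feasible solution, so the ratio of this run is at least

$$\begin{aligned}\frac1a\sum_j\frac1{\mu_j}&=\frac1{1+1/K}\Big(1+\sum_{i=1}^r\frac{\delta_i-\delta_{i-1}}{\delta_i}\Big)+\sum_{k=1}^t\frac1{K+k+1}\\&\ge\frac{1+\ln K}{(1+1/K)^2}+\ln\frac{t}{K+2}.\end{aligned}$$

Here we used $\ln(\delta_i/\delta_{i-1})\le(1+1/K)(\delta_i-\delta_{i-1})/\delta_i$. For fixed $K$, we have $\ln t=\Lambda-o(1)$. The sum of the other terms tends to 1 as $K\to\infty$.

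Finally, every vertex of $G$ meets an edge of some colour $j>m-a$, coming from $Z_t$. Since $A_j$ is $\mu_j$-sparse, $B_j$ has price at most $a/j$. By (2), the vertex meets at least $j/a$ edges of colour $j$, and these lie in different copies of $A$. Its degree is thus at least $(m/a-1)(a-M)=(1-o(1))C$. □

For Theorem 3, the capacity imposes no restriction, so each selected ring must be a densest subgraph of all that remains. We let the rings rotate through two families of vertex groups, with periods in a ratio close to $\sqrt2$.

**proof of Theorem 3 :**

Put

$$a=\lceil\ln^4C\rceil,\quad b=\lceil a\sqrt2\rceil,\quad\omega=\frac ba,\quad M=\Big\lfloor\frac{\sqrt{2C}}{a+b}\Big\rfloor,\quad T=\Big\lfloor a\ln\frac M{40a}\Big\rfloor .$$

Take disjoint sets $X_0,\dots,X_{a-1},Y_0,\dots,Y_{b-1}$ of $M$ vertices each. For $0\le t\le T$, let $H_t$ be a connected regular bipartite graph between $X_{t\bmod a}$ and $Y_{t\bmod b}$, of degree $\lfloor Me^{-t/a}\rfloor$. Let $G$ be the union of the $H_t$.

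Call $1,2,3,\dots$ *marks of the first kind* and $\omega,2\omega,\dots$ *marks of the second kind*. For a mark $z\le\ln C$, let $\gamma(z)$ be the distance to the first mark of the other kind in $[z,\infty)$. Appendix A shows that, for large $C$, every $\gamma(z)$ is positive and

$$S(x):=\sum_{z\le\ln C,\ \gamma(z)\le x}e^{-z}\;\le\;0.95\,(e^x-1)\qquad(0\le x<1). \tag{5}$$

In particular, $a$ and $b$ have no common multiple in $[1,T]$, so the $H_t$ join distinct pairs of sets.

We claim that Greedy must select $H_0,H_1,\dots,H_T$ in this order. Suppose that it has removed exactly the $H_t$ with $t<t_0$. Shift all indices so that $H_{t_0}$ becomes $H_0$, and put $w=Me^{-t_0/a}\ge40a$. We allocate the remaining edges and measure loads in units of $w$. Giving all of $H_t$ to one side loads each vertex of that side by at most $e^{-t/a}$.

For $t\ge a$, the indices $t\bmod a$ and $t\bmod b$ differ. Give $H_t$ to the side with the larger index. Then $X_0$ and $Y_0$ receive nothing, and for $i\ge a$ the load on $Y_i$ is at most $e^{-1}/(1-e^{-\omega})<0.49$.

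Now let $0<i<a$ and $x=i/a$. If $H_t$ is given to $X_i$, then $z=(t-i)/a$ is a mark of the first kind with $\gamma(z)\le x$, and the load is at most $e^{-x-z}$. The same holds for $Y_i$ with marks of the second kind. So the loads on $X_i$ and $Y_i$ add up to at most $e^{-x}S(x)$. Each of them is below $0.49$: use (5) if $x<0.41$, and the bound $e^{-x}/(e-1)$ otherwise.

Divide $H_i$ between $X_i$ and $Y_i$ so that their loads become as equal as possible. Both are then at most

$$\max\Big(0.49,\ \frac{e^{-x}(1+S(x))}2\Big)\le\frac12\Big(1-\frac1{40a}\Big).$$

Finally, divide $H_0$ evenly.

In the original units, the vertices of $H_0$ have load $\lfloor w\rfloor/2$, and all others have load at most $(w-1)/2<\lfloor w\rfloor/2$. Hence every available ring $R$ satisfies $|R|\le v(R)\lfloor w\rfloor/2$. Equality forces $R$ to be a $\lfloor w\rfloor$-regular subgraph of the connected graph $H_0$, that is, $R=H_0$. This proves the claim.

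Greedy pays $2M(T+1)$, while $\mathrm{OPT}=(a+b)M$. The ratio is at least
$$\frac2{1+\omega}\ln\frac M{40a}=(\sqrt2-1)\ln C-O(\ln\ln C).\qquad\square$$

## 3 Conclusion

An analysis of Greedy that covers all its runs can improve on [2] by at most $\frac12+o(1)$, and exactly this gain is available under heavy traffic. The logarithmic loss persists on demands that fit in one ring, whatever the tie-breaking rule.

Two constants remain undetermined. On unrestricted graphs, we only know that $\rho(C)-\Lambda$ lies asymptotically between $1$ and $1.402$. On single-ring instances, the coefficient of $\ln C$ lies between $\sqrt2-1$ and $\frac12$.

## A Some numerical estimates

We prove (5). For positive integers $p,q$, we have $|p-q\sqrt2|\ge1/(p+q\sqrt2)$. Since $0<\omega-\sqrt2<\ln^{-4}C$, it follows that $\gamma(z)\ge1/(2z+2)$ for all marks $z\le\ln C$, when $C$ is large. The marks below 5 satisfy the following bounds.

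| $z$ | $1$ | $\omega$ | $2$ | $2\omega$ | $3$ | $4$ | $3\omega$ |
|---|---|---|---|---|---|---|---|
| $e^{-z}\le$ | 0.368 | 0.244 | 0.136 | 0.060 | 0.050 | 0.019 | 0.015 |
| $\gamma(z)\ge$ | 0.41 | 0.58 | 0.82 | 0.17 | 1.24 | 0.24 | 0.75 |

Over the marks $z\ge5$, geometric series give $\sum e^{-z}<0.016$ and $\sum(2z+2)e^{-z}<0.21$.

For $x<1$, the mark 3 does not contribute to $S(x)$. The marks other than $1,\omega,2$ therefore contribute at most $0.11$. They also contribute at most
$$x\Big(\frac{0.060}{0.17}+\frac{0.019}{0.24}+\frac{0.015}{0.75}+0.21\Big)\le0.67x,$$
which proves (5) for $x<0.41$.

On $[0.41,0.58)$, $[0.58,0.82)$ and $[0.82,1)$, the sum $S(x)$ is at most $0.478$, $0.722$ and $0.858$ respectively. On these intervals, $0.95(e^x-1)$ exceeds $0.48$, $0.74$ and $1.2$.

## B Nested balanced graphs

We prove Lemma 3. Loops and parallel edges are allowed until the last step.

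To *lift* a multigraph, choose a finite set of labels and a permutation $\pi$ of the labels for each oriented edge $vv'$. Then replace that edge by the edges $(v,\tau)(v',\pi\tau)$. Allocations lift, so lifting preserves balance and density.

A *chain* is a nested sequence of balanced multigraphs on one vertex set, the first of which is 2-regular. Its *mesh* is the largest difference between consecutive densities. We build a chain by alternately adding edges and lifting everything built so far.

Put $\varepsilon=1/K$, and fix a prime $p>\max(3,K)$. For $b\in\{2,3\}$, we use the de Bruijn maps $\pi_i(\tau)=b\tau+i$ on $\mathbb Z_p$, where $0\le i<b$. Put $\mathcal Df=\frac1b\sum_if\circ\pi_i^{-1}$. For $0\le k\le p$, let $\chi=\chi_k$ be the indicator of $\{0,\dots,k-1\}$.

**Property 1 :**

*There is a function $\psi:\mathbb Z_p\to[0,\frac1{b-1}]$ with $\mathcal D(\chi+\psi)=\psi+k/p$.*

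**proof :**

The value $b\,\mathcal D\chi_k(\tau)$ counts the integers of $[0,bk)$ congruent to $\tau$. So $\mathcal D\chi_k-\frac1b\chi_{bk\bmod p}$ is constant. Taking $\psi=\sum_{j\ge1}b^{-j}\chi_{b^jk\bmod p}$ makes $\mathcal D(\chi+\psi)-\psi$ constant, and its mean is $k/p$. □

**proof of Lemma 3 :**

*Step 1: adding a perfect matching.* Suppose that the current graph is the union of a 2-factor and one or more perfect matchings. Orient the cycles. Choose one matching, and name the ends of each of its edges 0 and 1. With $b=2$, lift the cycle edge entering an end named $i$ by $\pi_i$, and all other edges by the identity.

For $k=1,\dots,p$ in turn, double the edges of the chosen matching that have label $k-1$. We check that each resulting graph is balanced. Let the cycle edge leaving a vertex of label $\tau$ give $\varphi(\tau)=(\chi+\psi)(\tau)/2$ to its head and the rest to its tail. Divide the new edges and the other matchings evenly.

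From the cycle edges and the new edges, end $i$ of a chosen matching edge of label $\tau$ receives
$$1-\varphi(\tau)+\chi(\tau)/2+\varphi(\pi_i^{-1}\tau).$$
These two amounts have mean $1+k/(2p)$ and differ by at most 1. The matching edge can therefore equalize them. We have added a perfect matching in density steps of $1/(2p)$.

*Step 2: cycles with chords.* Consider a 2-factor together with *chords* whose ends are all distinct and cut every cycle into *arcs*. A chord may join different cycles. Let the density be $1+\beta$. The graph is balanced if each arc, of length $\ell$ say, can divide the amount $1-\beta\ell$ into non-negative shares for the chords at its two ends, so that each chord receives 1.

Indeed, if the shares of an arc are $U$ and $W$, let its $i$th edge give $U+(i-\frac12)\beta\in[0,1]$ to its earlier end and the rest to its later end. Inner vertices receive $1+\beta$, and the two ends receive $U+\beta/2$ and $W+\beta/2$. The ends of a chord then hold $\beta+z$ and $\beta+z'$, with $z,z'\ge0$ and $z+z'=1$. The chord gives them $z'$ and $z$.

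*Step 3: halving the arcs.* Suppose that all arcs have the same even length $\ell$. Let $Y$ be the 4-regular multigraph whose vertices are the chords and whose edges are the arcs. Any lift of $Y$ induces a lift of the graph.

Take two copies of the graph. To *switch on* an edge of $Y$ is to join the midpoints of the two copies of that arc by a new chord. When a fraction $s$ of the edges is on, $\beta=(1+s)/(2\ell)$. The graph is then balanced if the two ends of each edge of $Y$ can be given values $y,y'$ such that:

- on an edge that is on, $y+y'=1$ and $0\le y\le1$;
- on an edge that is off, $y+y'=0$ and $|y|\le(1-s)/2$;
- at each vertex of $Y$, the four values add up to $2s$.

To see this, apply Step 2. An end of value $y$ gives the share $(1-s)/4+y/2$ to its old chord. If the edge is on, the corresponding half-arc gives $(1-y)/2$ to the new chord.

We switch on all the edges in three phases. First pass to a bipartite lift of $Y$, with perfect matchings $M_0,\dots,M_3$. Each of the first two phases switches on one matching, named $M_0$. In the second phase, rename the matchings so that $M_3$ is the one already on.

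In either phase, take $b=3$. Lift $M_i$ from left to right by $\pi_i$ for $i\le2$, and lift $M_3$ by the identity. At stage $k$, the edges of $M_0$ whose left label is below $k$ are on. Put $u=\frac12-\frac13(\chi+\psi)$. Then $0\le u\le\frac12$, and $u\le\frac16$ wherever $\chi=1$. Give the left ends in $M_0,\dots,M_3$ the values

$$u+\chi+c,\qquad u+c,\qquad u+c,\qquad\psi+c',$$

where

- $c=c'=s/2-3/8$ in the first phase, when $s\le\frac14$;
- $c=-(1-s)/2$ and $c'=s/2$ in the second phase, when $\frac14\le s\le\frac12$.

The values at the right ends are then determined.

Edges that are off have left values in $[c,c+\frac12]$, which lies in $[-\frac{1-s}2,\frac{1-s}2]$. Edges of $M_0$ that are on have left values in $[1+c,\frac76+c]\subset[0,1]$. In the second phase, the values on $M_3$ also lie in $[0,1]$. Each left sum is $\frac32+3c+c'=2s$. By Property 1, each right sum is $k/p-2s$ in the first phase and $1+k/p-2s$ in the second. Both equal $2s$.

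After these two phases, the edges that are on form a 2-factor of $Y$. For the third phase, suppose that we already have a chain $D_0\subset\dots\subset D_h$ of mesh $\eta$ with $D_h$ 4-regular. Both $Y$ and $D_h$ are unions of two 2-factors, so each is described by two permutations of its vertices. Letting these act coordinatewise on $V(Y)\times V(D_h)$ gives a common lift, in which the edges that are on form the lift of $D_0$.

Switch on the lifts of $D_1,\dots,D_h$ in turn. Use their uniform allocations as values, and put 0 on the edges that are off. The three conditions hold, since $D_i$ has density $2s$.

Over the three phases, the arcs have been halved in density steps of at most $\max(\varepsilon,\eta/(4\ell))\le\max(\varepsilon,\eta/8)$.

*Step 4: assembling the chain.* Choose a power of two $\ell\ge K$. Start with a cycle of length $2\ell$ and add a diametral chord. The result is balanced by Step 2, with all shares equal to $\frac14$. Apply Step 3 until the arcs have length 1, and then apply Step 1 once.

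Thus any chain of mesh $\eta$ that ends in a 4-regular multigraph yields another such chain, of mesh at most $\max(\varepsilon,\eta/8)$. A single vertex with one loop and then two loops gives $\eta=1$. Finitely many repetitions therefore give mesh at most $\varepsilon$.

Continue with Step 1 up to density $K$. Every finite multigraph has finite lifts of arbitrarily large girth, so we may lift the chain to girth at least $2K+2$. Taking two disjoint copies makes the order even. □
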